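# Uniqueness and multiplicity of state-delay Nash strategies: an exact threshold for symmetric scalar games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the number of stabilizing linear feedback Nash equilibria of a deterministic Linear-Quadratic (LQ) game with a state delay and two symmetric players. Consider the scalar plant $\dot x=a_0x+a_1x(t-h)+u_1+u_2$ with running costs $\sigma x^2+u_i^2+ru_{-i}^2$, where $\sigma>0$ and $0\le r<1/3$. The equilibrium is unique for every delay $h\ge0$ if and only if
$$a_0+|a_1|\le(1+r)\sqrt{\sigma/(1-3r)},$$
and it is then given by one integral. If $a_0\le0$ and the inequality fails, the number of equilibria grows at least exponentially with $h$. Uniqueness follows from a frequency test that is valid for symmetric games of any dimension with a stabilizable plant and a positive definite state weight. The test always holds when $1/3\le r<3$.

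**Keywords:** Delay systems · Nash equilibrium · Uniqueness · Riccati equations · Spectral factorization

## 1 Introduction

The feedback Nash equilibria of an LQ game are the stabilizing solutions of coupled Riccati equations [2]. With a state delay, even the one-player Riccati equation includes a partial differential equation [3]. Rodríguez-Castro, Jiménez-Lizárraga, Ortega-Martínez and Santos-Sánchez [1] derive the two-player system. Following [4], they solve it by adding cross terms to the performance indices that cancel the coupling, and they implement the result on a thermal plant. The system for a prescribed quadratic index is left unsolved in their appendix. To use it as a design rule, one must know whether the weights determine the strategies at all.

Without delay, the scalar case is well understood. A two-player game without cross weights has at most three equilibria. If it is symmetric, with drift $a$ and normalized state weight $\sigma$, the equilibrium is unique exactly when $a\le\sqrt\sigma$ [5, 6]. Discrete-time counterparts are given in [7, 8]. These works reduce the game to equations in one real unknown, while the classical conditions in higher dimension require small data [9]. The author knows of no earlier result on global uniqueness, or on the number of equilibria, in the presence of a state delay.

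The contributions concern two symmetric players who use stabilizing linear feedback of the delayed state:

1. In any dimension, a positive-real condition on the symmetric equilibrium excludes every other equilibrium (Theorem 2). It holds for every stabilizable plant when the cross weight satisfies $1/3\le r<3$.
2. For scalar plants and $0\le r<1/3$, the exact region of delay-independent uniqueness is found, and the equilibrium is explicit there (Theorem 3).
3. Outside this region, a scalar plant with $a_0\le0$ has exponentially many equilibria as the delay grows. An explicit lower bound on the rate is given (Theorem 4).

The frequency form of optimality is due to Kalman [10] and was used for inverse Nash problems in [11]. The reduction of a symmetric equilibrium to a regulator is classical, as is the solution of the regulator by spectral factorization [12]. The proofs also adapt the boundary Schwarz lemma, Bode's gain–phase relation [13] and the exponential representation of Markov and Krein [14].

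**Notation.** The player is $i$, the opponent is $-i$, and $j=\sqrt{-1}$. The open right half-plane is $\mathbb C_+$, and "on the axis" means at $s=j\omega$, $\omega\in\mathbb R$. For a matrix, $M^*$ is the conjugate transpose and $\operatorname{Re}M=(M+M^*)/2$. An analytic function is *real* if it is real for real $s$.

The tools used in the proofs are collected next.

## 2 Preliminaries

### 2.1 Quadratic functionals for time-delay systems

The state $x_t=(x(t),x(t+\cdot))$ belongs to $\mathbb R^n\times L^2([-h,0];\mathbb R^n)$. Let $\mathcal K$ be the class of maps
$$K\varphi=\Gamma_0\varphi(0)+\int_{-h}^0\Gamma_1(\theta)\varphi(\theta)\,d\theta,$$
with real matrices of suitable size and $\Gamma_1\in L^2$. Each map is identified with the entire function $K(s)=\Gamma_0+\int_{-h}^0\Gamma_1(\theta)e^{s\theta}d\theta$. Put
$$\Delta_0(s)=sI-A_0-A_1e^{-sh}.$$
A characteristic matrix $\Delta\in\Delta_0+\mathcal K$ is *stable* if $\det\Delta$ has no zero in $\overline{\mathbb C}_+$. This is equivalent to exponential stability of the corresponding equation, and it is preserved by small perturbations.

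**Lemma 1.** Let $\Delta$ be stable, $M\in\mathcal K$, and $V(\varphi)=\int_0^\infty|Mx_t|^2dt$ along its solutions. Exactly one $\Pi\in\mathcal K$ satisfies $\Pi^*\Delta+\Delta^*\Pi=M^*M$ on the axis. If a forcing term $w\in L^2_{\rm loc}$ is added to the equation, then
$$\tfrac{d}{dt}V(x_t)=-|Mx_t|^2+2w^T\Pi x_t.\tag{1}$$

*Proof.* Write $V(\varphi)=\langle\mathcal P\varphi,\varphi\rangle$ with $\mathcal P$ bounded and self-adjoint, and let $\Pi\varphi$ be the $\mathbb R^n$-component of $\mathcal P\varphi$. Then (1) is the standard Lyapunov identity [15]. Its complexification, applied to $x=e^{j\omega t}\xi$ and $w=\Delta(j\omega)x$, gives the identity on the axis. If $\tilde\Pi$ is another solution, $Y=(\Pi-\tilde\Pi)\Delta^{-1}$ lies in the Hardy space $H^2$ and $Y=-Y^*$ on the axis. Hence $Y=0$. ∎

### 2.2 The time-delay regulator

The plant with input matrix $B$ is *stabilizable* if $\Delta_0+BK$ is stable for some $K\in\mathcal K$.

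**Theorem 1** [16]. Let the plant be stabilizable and $W>0$. There is $L\in\mathcal K$ such that $\Delta_0+BL$ is stable and $u=-Lx_t$ minimizes $\int_0^\infty(x^TWx+|u|^2)dt$ for every initial state.

### 2.3 Analytic functions in a half-plane

A real bounded analytic function $R\not\equiv0$ on $\mathbb C_+$ factors as $R=R_{\rm in}R_{\rm out}$, where $R_{\rm in}$ is inner and
$$\log R_{\rm out}(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+\omega^2}\log|R(j\omega)|\,d\omega.\tag{2}$$
If $R$ is bounded away from zero near a segment of the axis, then $R_{\rm in}$ continues analytically across it, and $\arg R_{\rm in}(j\omega)$ is nonincreasing there [17, Ch. II].

By the Paley–Wiener–Schwartz theorem [18, Thm. 7.3.1], a real entire function $g$ belongs to $\mathcal K$ if $g(j\omega)$ is a constant plus an $L^2$ function and
$$|g(s)|\le C(1+|s|)^C\max\{1,e^{-h\operatorname{Re}s}\}.\tag{3}$$

## 3 Problem statement

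Consider the stabilizable system
$$\dot x(t)=A_0x(t)+A_1x(t-h)+Bu_1(t)+Bu_2(t),\qquad h\ge0,\tag{4}$$
with $x\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the indices
$$J_i=\int_0^\infty\left(x^TQx+|u_i|^2+r|u_{-i}|^2\right)dt,\qquad Q>0,\quad0\le r<3.\tag{5}$$
This is the symmetric case of the game in the appendix of [1]. A pair of strategies is *admissible* if

- (i) $u_i=-K_ix_t$ with $K_i\in\mathcal K$, and
- (ii) $\Delta=\Delta_0+B(K_1+K_2)$ is stable.

It is an *equilibrium* if no admissible unilateral change lowers the deviating player's index for any initial state. The equality $K_1=K_2$ is not required.

**Problem 1.** Let $N(h)$ be the number of equilibria, possibly infinite. Decide when $N(h)=1$ for all delays, find the equilibrium in that case, and estimate $N(h)$ otherwise.

**Remark 1.** In the scalar case the actuators may differ. Take input gains $b_i\ne0$ and weights $Q_i,R_{i,i},R_{i,-i}$. Using $b_iu_i$ as the controls and rescaling each index gives (4)–(5) with $B=1$ and $Q=\sigma$, provided that
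$$\sigma=\frac{Q_ib_i^2}{R_{i,i}},\qquad r=\frac{R_{i,-i}\,b_i^2}{R_{i,i}\,b_{-i}^2}\tag{6}$$
do not depend on $i$.

## 4 Main theoretical results

The argument has three steps:

1. Write the equilibrium conditions on the axis and derive a uniqueness test.
2. Verify the test for scalar plants, uniformly in the delay.
3. Beyond the threshold, construct one equilibrium for each subset of a long range of integers.

Let $L$ be the regulator of Theorem 1 for $W=(3-r)Q$, and define
$$E_0=\Delta_0+BL,\qquad G=E_0^{-1}B,\qquad U=I-LG,\qquad\gamma=\frac{2(1-r)}{1+r}.$$
Note that $\Delta_0G=BU$ and $1+\gamma=(3-r)/(1+r)>0$.

**Proposition 1.** For $n\times n$ functions $P,Z\in\mathcal K$ put
$$K=B^TP,\qquad D=B^TZ,\qquad E=\Delta_0+BK,\qquad F=E+\gamma\Delta_0.$$
The equilibria correspond one-to-one to the pairs $(P,Z)$ for which $E$ is stable and, on the axis,
$$P^*\Delta_0+\Delta_0^*P+K^*K=(3-r)Q+D^*D,\tag{7}$$
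$$Z^*F+F^*Z=0.\tag{8}$$
The strategies are
$$K_{1,2}=\frac{K}{3-r}\pm\frac{D}{\sqrt{(3-r)(1+r)}}.\tag{9}$$
Exactly one equilibrium has $Z=0$, namely $K_1=K_2=L/(3-r)$.

*Proof.* For an admissible pair, Lemma 1 gives unique $\Pi_i\in\mathcal K$ with
$$\Pi_i^*\Delta+\Delta^*\Pi_i=Q+K_i^*K_i+rK_{-i}^*K_{-i}.\tag{10}$$
Let $V_i$ be the cost of player $i$. If that player uses $u_i=-K_ix_t+v$ with $v\in L^2$, integration of (1) gives
$$J_i=V_i(\varphi)+\int_0^\infty\left(|v|^2+2v^T(B^T\Pi_i-K_i)x_t\right)dt.\tag{11}$$
If $K_i=B^T\Pi_i$, no deviation helps. Otherwise $v=-\epsilon(B^T\Pi_i-K_i)x_t$ is admissible for small $\epsilon>0$ and lowers the cost for some $\varphi$. Thus the equilibria are the admissible solutions of (10) with $K_i=B^T\Pi_i$. Set
$$P=\tfrac{3-r}{2}(\Pi_1+\Pi_2),\qquad Z=\tfrac12\sqrt{(3-r)(1+r)}\,(\Pi_1-\Pi_2).$$
The sum and the difference of the two equations (10) become (7) and (8).

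For $t\ge1/2$, equation (7) gives
$$2\operatorname{Re}\left[P^*(\Delta_0+tBK)\right]=(3-r)Q+D^*D+(2t-1)K^*K>0.$$
So $\det(\Delta_0+tBK)$ has no zero on the axis, and its number of zeros in $\mathbb C_+$ is the same for all such $t$. Taking $t=1$ and $t=2/(3-r)$ shows that $E$ is stable exactly when $\Delta$ is.

With one player, the same computation shows that a stabilizing $K$ is optimal for the regulator exactly when $K=B^TP$ and (7) holds with $D=0$. The analogue of (11) shows that this $K$ is unique. Hence $K=L$. ∎

The next theorem excludes all equilibria with $Z\ne0$, however far they are from the symmetric one.

**Theorem 2.** If $\operatorname{Re}(I+\gamma U)\ge0$ on the axis, then $K_1=K_2=L/(3-r)$ is the only equilibrium of (4)–(5).

*Proof.* Take any equilibrium and define the $m\times m$ functions
$$e=U+KG,\qquad d=DG,\qquad\psi=e+\gamma U,\qquad\phi=I+\gamma U.$$
They are analytic on $\overline{\mathbb C}_+$, where $e-I$, $d$ and $U-I$ are $O(|s|^{-1})$. Also $FG=B\psi$. Multiplying the regulator's equation (7) by $G^*$ and $G$ gives
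$$U^*U+(3-r)G^*QG=I\quad\text{on the axis.}\tag{12}$$
The same operation on (7) and (8) for the given equilibrium yields
$$e^*e=I+d^*d,\qquad d^*\psi+\psi^*d=0\quad\text{on the axis.}\tag{13}$$
Since $\det e=\det E/\det E_0$ has no zero in $\overline{\mathbb C}_+$, the maximum principle gives $\|e^{-1}\|\le1$ there. Hence $\Xi=I-e^{-1}$ has $\operatorname{Re}\Xi\ge0$. Moreover $\operatorname{Re}\phi>0$ in $\mathbb C_+$, by the hypothesis and $\phi(\infty)=(1+\gamma)I$. Therefore
$$S=\frac{1}{\det e\,\det(\Xi+\phi)}\,\det\begin{pmatrix}e&-d\\ d&\psi\end{pmatrix}$$
is analytic in $\mathbb C_+$ and meromorphic near the axis. As $\Xi+\phi=\psi+O(|s|^{-2})$,
$$S=1+O(|s|^{-2})\quad\text{in }\overline{\mathbb C}_+.\tag{14}$$

On the axis, (13) gives $\psi^*e-d^*d=I+\gamma U^*e=(\phi^*-\Xi)e$, and so
$$\begin{pmatrix}\psi^*&-d^*\\0&I\end{pmatrix}\begin{pmatrix}e&-d\\ d&\psi\end{pmatrix}=\begin{pmatrix}(\phi^*-\Xi)e&0\\ d&\psi\end{pmatrix}.$$
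Thus, outside a discrete set of frequencies,
$$|S|=\frac{|\det(\Xi-\phi^*)|}{|\det(\Xi+\phi)|}.$$
If $H=\operatorname{Re}\phi>0$, then
$$(\Xi+\phi)^*H^{-1}(\Xi+\phi)-(\Xi-\phi^*)^*H^{-1}(\Xi-\phi^*)=4\operatorname{Re}\Xi\ge0.$$
So $|S|\le1$, with equality only if $\operatorname{Re}\Xi=0$. The inequality extends to singular $H$ by replacing $\phi$ with $\phi+\epsilon I$ and letting $\epsilon\to0$. In particular, $S$ has no pole on the axis.

By (14) and Cauchy's theorem, $\int_{\mathbb R}(1-S(j\omega))\,d\omega=0$. Together with $|S|\le1$, this forces $S=1$ on the axis. For large $|\omega|$ one has $H>0$, so $e^{-1}$ is a contraction with real part $I$, and hence equals $I$. By analyticity $e\equiv I$, and (13) gives $d\equiv0$.

It remains to show that $Z=0$. Now $\psi=\phi$, and
$$F=(1+\gamma)E_0+B\big(K-(1+\gamma)L\big).\tag{15}$$
Hence $\det F$ is a nonzero constant times $\det E_0\det\phi$, which has no zero in $\mathbb C_+$. The meromorphic function $Y=ZF^{-1}$ satisfies $Y(s)=-Y(-s)^T$ by (8). It therefore tends to zero at infinity and can have poles only on the axis. Also $B^TYB=d\psi^{-1}=0$.

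Let $R$ be the leading coefficient of $Y$ at a pole $j\omega_0$. Then $R^*=\pm R$, $B^TRB=0$ and $RF(j\omega_0)=0$. Since $E_0(j\omega_0)$ is invertible, (15) gives $R=RBC$ for some matrix $C$. Taking adjoints, $R=C^*B^TR=C^*B^TRBC=0$, a contradiction. So $Y$ is entire, and $Z=0$ by Liouville's theorem. ∎

**Corollary 1.** If $1/3\le r<3$, the game (4)–(5) has exactly one equilibrium, for every stabilizable plant and every $Q>0$.

Indeed, $|\gamma|\le1$ in this range, and $\|U\|\le1$ on the axis by (12). Theorem 3 will show that $1/3$ cannot be lowered.

From here on the plant is scalar:
$$A_0=a_0,\quad A_1=a_1,\quad B=1,\quad Q=\sigma,\qquad b=|a_1|,\quad q=(3-r)\sigma.$$
It is stabilizable by a large constant gain. By Proposition 1, the equilibria are the pairs $(E,D)$ such that $E-\Delta_0\in\mathcal K$, $D\in\mathcal K$, $E$ is stable, and
$$|E|^2=|\Delta_0|^2+q+|D|^2,\qquad\operatorname{Re}\big[\bar D(E+\gamma\Delta_0)\big]=0\quad\text{on the axis.}\tag{16}$$
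In particular $|E_0|^2=|\Delta_0|^2+q$, and $U=\Delta_0/E_0$. Both $E_0/(s+1)$ and its inverse are bounded in $\mathbb C_+$, so (2) gives
$$E_0(s)=\exp\left(\frac s\pi\int_0^\infty\frac{\log\left(|j\omega-a_0-a_1e^{-j\omega h}|^2+q\right)}{s^2+\omega^2}\,d\omega\right),\qquad s\in\mathbb C_+.\tag{17}$$
Hence $\sqrt q\le|E_0|\le C|s+1|$ in $\overline{\mathbb C}_+$. The identity $E_0(s)E_0(-s)=\Delta_0(s)\Delta_0(-s)+q$ then gives
$$|E_0(s)|\le C(1+|s|)^2\max\{1,e^{-h\operatorname{Re}s}\},\qquad s\in\mathbb C,\tag{18}$$
with $C$ independent of $h$.

The test of Theorem 2 involves the phase of $E_0$, which is located by comparison.

**Lemma 2.** Let $R$ be real, bounded and analytic in $\mathbb C_+$, and continuous on $\overline{\mathbb C}_+$. Let $\nu>0$, and suppose that $|R(j\omega)|\ge1$ for $|\omega|\le\nu$ and $|R(j\omega)|\le1$ for $|\omega|\ge\nu$. Then the increment of $\arg R$ along $[0,j\nu]$ is at most zero.

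*Proof.* By Section 2.3, the inner factor is analytic across the segment and its increment is at most zero. It follows also that $\log R_{\rm out}$ is continuous up to the segment and real at $0$. For $s\in\mathbb C_+$ with $|s|=\nu$,
$$\operatorname{Im}\frac{s}{s^2+\omega^2}=\frac{(\omega^2-\nu^2)\operatorname{Im}s}{|s^2+\omega^2|^2}.$$
So (2) gives $\operatorname{Im}\log R_{\rm out}(s)\le0$ when $\operatorname{Im}s>0$. Let $s\to j\nu$ along the circle. ∎

**Proposition 2.** Let $f(y)=y/\sqrt{y^2+q}$. For all $h\ge0$ and $\omega\in\mathbb R$,
$$\operatorname{Re}U(j\omega)\ge-f\big(\max\{a_0+b,0\}\big).$$

*Proof.* By symmetry and continuity it suffices to take $\omega>0$. Write
$$\alpha=j\omega-a_0=Ae^{j\vartheta},\quad0<\vartheta<\pi,\qquad z=a_1e^{-j\omega h},$$
$$\lambda_\pm=\sqrt{(A\pm b)^2+q},\qquad p=\tfrac12(\lambda_++\lambda_-).$$
Then $p>\max\{A,b\}$ and $p\pm Ab/p=\lambda_\pm$. Hence $|E_0|=|p-\bar\alpha z/p|$, that is,
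$$E_0(j\omega)=e^{j\theta(\omega)}\,(p-\bar\alpha z/p),\tag{19}$$
where the last factor has positive real part. Choose $\theta$ continuous with $\theta(0)=0$. Since $E_0/(s+1)$ has no zero in $\overline{\mathbb C}_+$ and tends to $1$, one has $\theta(\infty)=\pi/2$. The key estimate is
$$0\le\theta\le\vartheta.\tag{20}$$
To prove it, fix $\nu>0$, freeze $A$ and $p$ at $\omega=\nu$, and set
$$E_1(s)=p+\frac{a_1}{p}(s+a_0)e^{-sh},\qquad E_2(s)=\frac pA(s-a_0)-\frac Ap\,a_1e^{-sh}.$$
On the axis the oscillating terms cancel:
$$|E_1|^2-|E_0|^2=\Big(\frac{b^2}{p^2}-1\Big)(\omega^2-\nu^2),\qquad|E_2|^2-|E_0|^2=\Big(\frac{p^2}{A^2}-1\Big)(\omega^2-\nu^2).$$
Lemma 2 therefore applies to $E_1/E_0$. On $[0,j\nu]$ one has $\operatorname{Re}E_1>0$, and $E_1(j\nu)=p-\bar\alpha z/p$. The increment of the argument is thus $-\theta(\nu)$, and so $\theta(\nu)\ge0$.

Since $E_2/E_0\to p/A$ at infinity, Lemma 2 also applies to $(E_2/E_0)(\nu^2/s)$. After conjugation, it says that $\arg(E_2/E_0)$, continued from the value $0$ at $+j\infty$, is nonnegative at $j\nu$. For $\omega\ge\nu$,
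$$E_2=\frac pA\,\alpha\Big(1-\frac{A^2z}{p^2\alpha}\Big).$$
The bracket has positive real part and equals $1-\bar\alpha z/p^2$ at $\omega=\nu$. So that argument equals $\vartheta(\nu)-\theta(\nu)$, which proves (20).

By (19), for some $|\zeta|=1$,
$$U=e^{j(\vartheta-\theta)}\,\frac{A-b\zeta}{p-Ab\zeta/p}.$$
The fraction lies on the circle with diameter $[f(A-b),f(A+b)]$, whose center is nonnegative. By (20), $\cos(\vartheta-\theta)\ge\cos\vartheta=-a_0/A$. Therefore
$$-\operatorname{Re}U\le\frac{A+a_0}{2A}f(b+A)+\frac{A-a_0}{2A}f(b-A)=\ell(a_0+b),$$
where $\ell$ is the chord of $f$ over $[b-A,b+A]$. This interval contains $a_0+b$.

The function $f$ is concave on $[0,\infty)$, which settles the case $A\le b$. If $A>b$, then
$$\ell(0)=\frac{A^2-b^2}{2A}\left(\lambda_+^{-1}-\lambda_-^{-1}\right)\le0.$$
So $\ell\le f$ on $[0,b+A]$ by concavity, and $\ell\le0$ on $[b-A,0]$ because $\ell$ is increasing. ∎

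For $0\le r<1/3$ one has $\gamma>1$. Define
$$a_*=\sqrt{\frac q{\gamma^2-1}}=(1+r)\sqrt{\frac{\sigma}{1-3r}}.$$
Then $\gamma f(a_*)=1$. On the axis, $\gamma|U|>1$ exactly where $|\Delta_0|>a_*$.

**Theorem 3.** Consider the scalar game with $\sigma>0$ and $0\le r<1/3$. Then $N(h)=1$ for every $h\ge0$ if and only if
$$a_0+|a_1|\le a_*.\tag{21}$$
In that case the equilibrium is $K_1=K_2=(E_0-\Delta_0)/(3-r)$, with $E_0$ given by (17).

*Proof.* Under (21), Proposition 2 gives $\operatorname{Re}(1+\gamma U)\ge1-\gamma f(a_*)=0$, and Theorem 2 applies. If (21) fails, the Appendix produces a delay with at least three equilibria. ∎

For long delays, the loss of uniqueness can be far more severe.

**Theorem 4.** Consider the scalar game with $\sigma>0$ and $0\le r<1/3$. If $|a_1|>|a_0|+a_*$, then
$$\liminf_{h\to\infty}\frac{\log_2N(h)}{h}\ge\frac{\Omega_*}{2\pi},\qquad\Omega_*=\sqrt{(|a_1|-a_*)^2-a_0^2}.$$

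*Proof.* The plan is to take $D=\rho F$, where $F=E+\gamma\Delta_0$ and $\rho$ is rational and purely imaginary on the axis. This satisfies the second equation of (16). The first becomes a spectral factorization together with finitely many phase conditions.

Fix $0<\Omega<\Omega'<\Omega_*$ and let $h\ge2$. In parts (a)–(c), the positive constants $c,C$ depend neither on $h$ nor on the number and position of the points $\nu_l$ below. Put $w=\gamma^2|U(j\omega)|^2-1$. Since $|U|^2=|\Delta_0|^2/(|\Delta_0|^2+q)$ and $|\Delta_0|\ge b-|j\omega-a_0|$,
$$-1\le w\le C\ \text{ and }\ |w'|\le Ch\ \text{ on }\mathbb R,\qquad w\ge c\ \text{ on }[-\Omega',\Omega'].$$
Let $\beta$ be the continuous argument of $-1/U(j\omega)$ on $[0,\Omega]$ with $\beta(0)\in\{0,\pi\}$. Then
$$|\beta(\omega)-h\omega|\le C,\qquad|\beta'|\le Ch.\tag{22}$$
The first bound follows from (19), (20) and $-\Delta_0=z(1-\alpha/z)$ with $|\alpha|<|z|$. The second follows from (18) and Cauchy's estimate on discs of radius $1/h$, because $|E_0|$ and $|\Delta_0|$ are bounded below on this interval.

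*(a) Factorization.* Given $0<\nu_1<\dots<\nu_{2k}<\Omega$, let $\mathcal I$ be the union of the intervals $[\nu_{2l-1},\nu_{2l}]$ and their reflections in $0$. Define
$$\mathcal R(\omega)=\exp\int_{\mathcal I}\frac{dx}{x-\omega},\qquad\tau=\frac{\mathcal R-1}{\mathcal R+1},\qquad\rho(s)=j\tau(-js).$$
The function $\mathcal R$ is rational, with simple poles at the left endpoints and simple zeros at the right endpoints. It maps the upper half-plane into itself, and $\mathcal R(-\omega)=1/\mathcal R(\omega)$. It follows that:

- $\rho$ is real, odd and rational, with $\operatorname{Re}\rho>0$ in $\mathbb C_+$ and $\rho\sim|\mathcal I|/(2s)$ at infinity. Its poles are simple and lie on the axis.
- The zeros of $1+\rho^2$ are the points $\pm j\nu_l$. They are simple, and $\tau(\nu_l)=(-1)^{l+1}$.
- $|\tau|>1$ inside $\mathcal I$ and $|\tau|<1$ outside. For $|\omega|>\Omega$, $|\tau|\le\tanh\big(\Omega/(|\omega|-\Omega)\big)$.

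Hence $\mu=(1+w\tau^2)/(1+\tau^2)$ is even and real-analytic, with $c\le\mu\le C$ and $\mu=1+O(\omega^{-2})$. Let $X$ be the outer function (2) with $|X|^2=\mu$. It is analytic and zero-free on $\overline{\mathbb C}_+$. Put $\Phi=(1+\rho)X$. On the axis,
$$|\Phi|^2=1-\tau^2+\tau^2\gamma^2|U|^2,\qquad\arg\Phi:=\arctan\tau+\operatorname{Im}\log X.\tag{23}$$

*(b) Uniform phase estimates.* For $x\in[0,\Omega]$, the function $X_x=(1+\sqrt{w(x)}\,\rho)/(1+\rho)$ is outer. On the axis,
$$\ell_x:=\log\Big|\frac X{X_x}\Big|^2=\log\frac{1+w\tau^2}{1+w(x)\tau^2},\qquad|\ell_x(\omega)|\le C\min\{1,\;h|\omega-x|,\;\omega^{-2}\}.$$
Applying (2) to $X/X_x$ gives
$$\arg\Phi(jx)=\arctan\big(\sqrt{w(x)}\,\tau(x)\big)+\eta(x),\qquad\eta(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\ell_x(\omega)}{\omega-x}\,d\omega.\tag{24}$$
For $0<\epsilon\le1/4$,
$$|\eta|\le C\log h,\qquad|\eta(x)-\eta(x')|\le C\sqrt\epsilon\quad\text{if }|x-x'|\le\epsilon/h.\tag{25}$$
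The first bound follows directly from the bound on $\ell_x$. For the second, the region $|\omega-x|\le\sqrt\epsilon/h$ contributes $O(\sqrt\epsilon)$ to each integral. Outside it, replacing the denominator $\omega-x'$ by $\omega-x$ costs $O(\sqrt\epsilon)$. What remains is
$$\frac1\pi\operatorname{Re}\int_{|\omega-x|>\sqrt\epsilon/h}\frac{g(j\omega)}{\omega-x}\,d\omega,\qquad g=\log\frac{1+\sqrt{w(x)}\,\rho}{1+\sqrt{w(x')}\,\rho}.$$
Since $\operatorname{Re}\rho\ge0$, the function $g$ is analytic with $|g|\le C\epsilon$ on $\overline{\mathbb C}_+$, and $g(\infty)=0$. Cauchy's theorem moves the integral to a small semicircle about $jx$, so it is $O(\epsilon)$. This proves (25).

*(c) Phase conditions.* Let $C_1$ be a large constant. Choose any $k\ge1$ and any integers
$$C_1\log h\le n_1<\dots<n_k\le\frac{\Omega h}{2\pi}-C_1\log h.\tag{26}$$
It is claimed that the points $\nu_l$ can be placed so that
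$$y_l:=\beta(\nu_l)+\arg\Phi(j\nu_l)-2\pi n_{\lceil l/2\rceil}=0,\qquad l=1,\dots,2k.\tag{27}$$
Set $\nu_0=0$, $\nu_{2k+1}=\Omega$ and $y_0=y_{2k+1}=0$. Consider the simplex of gaps $g_l=\nu_{l+1}-\nu_l\ge\epsilon/h$, $0\le l\le2k$, whose sum is $\Omega$. It has nonempty interior because $k\le\Omega h/2\pi$. The vector $v_l=y_{l+1}-y_l$ has zero sum. It is continuous on the simplex, by (24) and dominated convergence.

Take $\epsilon$ small and $C_1$ large. By (22), (24) and (25), $v_l<0$ on the face $g_l=\epsilon/h$:

- For odd $l$, $v_l\le C\sqrt\epsilon-2\arctan\sqrt c$.
- For even $l$ with $0<l<2k$, $v_l\le C\sqrt\epsilon+\pi-2\pi$.
- For $l=0$ and $l=2k$, $v_l\le(C-2\pi C_1)\log h$.

So $-v$ points strictly inward on the boundary, and it has a zero by Brouwer's theorem. At that point (27) holds. Fix such a configuration.

*(d) The strategies.* By (23) and (27), $\Phi=-\gamma U$ at every point $\pm j\nu_l$. Hence
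$$F=\frac{E_0\Phi+\gamma\Delta_0}{1+\rho^2},\qquad D=\rho F,\qquad E=F-\gamma\Delta_0$$
are analytic on $\overline{\mathbb C}_+$. Here $D$ is regular because $F$ vanishes at the poles of $\rho$. On the axis $\operatorname{Re}\bar DF=0$, and (23) reads
$$|(1-\tau^2)F-\gamma\Delta_0|^2=(1-\tau^2)|E_0|^2+\tau^2\gamma^2|\Delta_0|^2.$$
Expanding and dividing by $1-\tau^2$ gives $|E|^2=|E_0|^2+|D|^2$. So (16) holds.

Next, $E-E_0$ and $D$ belong to $\mathcal K$. For fixed $h$, both $\log\mu$ and its derivative are $O(\omega^{-2})$. Thus $\log X$ is the Laplace transform of a function in $L^1\cap L^2(0,\infty)$ whose derivative is in $L^2$. Consequently $X\to1$ at infinity in $\overline{\mathbb C}_+$. On the axis, $X-1\in L^2$, and $s(X-1)$ is a constant plus an $L^2$ function. These three properties pass to
$$e=\frac E{E_0}=\frac{\Phi-\rho^2\gamma U}{1+\rho^2}.$$
Since $E_0=s+O(1)$ on the axis, $E-E_0$ and $D$ are constants plus $L^2$ functions there.

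The function $H=E_0\Phi$ has no zero in $\overline{\mathbb C}_+$, and $H\sim s$ there. By (23),
$$H(s)H(-s)=(1+\rho^2)E_0(s)E_0(-s)-\gamma^2\rho^2\Delta_0(s)\Delta_0(-s).$$
This continues $H$ to the open left half-plane without poles, and with the growth (3) for large $|s|$. So $E-E_0$ and $D$ are real entire functions satisfying (3), and they lie in $\mathcal K$.

*(e) Stability.* On the axis let $\Lambda=\Phi$ outside $\mathcal I$ and $\Lambda=-\gamma U$ on $\mathcal I$. This function is continuous and nonzero. Moreover,
$$e=\frac{\Phi+\tau^2\gamma U}{1-\tau^2},\qquad|\Phi|^2-|\tau^2\gamma U|^2=(1-\tau^2)(1+\tau^2\gamma^2|U|^2).$$
The first term of the numerator dominates outside $\mathcal I$, and the second dominates inside. Thus $\operatorname{Re}(e/\Lambda)\ge0$. Since $|e|\ge1$ and $e/\Lambda\to1$ at infinity, $e$ and $\Lambda$ have the same winding number.

For $\omega\ge0$, an argument of $\Lambda$ is $\arg\Phi$ outside $\mathcal I$, and $2\pi n_l-\beta$ on $[\nu_{2l-1},\nu_{2l}]$. By (27) it is continuous, and it vanishes at $0$ and at $\infty$. By conjugate symmetry the winding number is zero. Hence $e$ has no zero in $\overline{\mathbb C}_+$, and $(E,D)$ is an equilibrium.

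*(f) Counting.* The equilibrium determines $\rho=D/F$, hence the points $\nu_l$, and hence the integers $n_l$ through (27). Different sets (26) therefore give different equilibria. Assigning the symmetric equilibrium to the empty set,
$$\log_2N(h)\ge\frac{\Omega h}{2\pi}-2C_1\log h-1.$$
Let $h\to\infty$ and then $\Omega\to\Omega_*$. ∎

When $a_0\le0$, the hypothesis of Theorem 4 is exactly the negation of (21).

**Corollary 2.** In the scalar game with $a_0\le0$, $\sigma>0$ and $0\le r<1/3$, either $|a_1|\le|a_0|+a_*$ and $N(h)=1$ for all $h$, or $N(h)$ grows at least exponentially with $h$.

**Remark 2.** The new equilibria also change the costs. Take $\varphi(0)=1$ and zero history, so that $J_i=K_i(+\infty)$. Since $D(+\infty)=(1+\gamma)|\mathcal I|/2$ and $|\mathcal I|\ge2k\epsilon/h$, formula (9) gives $J_1-J_2\ge ck/h$. For most sets (26), $k$ is proportional to $h$. The gap between the two identical players then stays bounded away from zero.

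## 5 Application to the thermal prototype

The dehydrator model identified in [1] has $a_0\approx-0.7303$, $a_1\approx0.7125$ and $h=2$ s, so $a_0+|a_1|<0$. Take any weights that satisfy (6) with $\sigma>0$ and $0\le r<3$. By Corollary 1 and Theorem 3, the game has exactly one equilibrium. In the original inputs its transfer functions are
$$\frac{u_i(s)}{x(s)}=-\frac{E_0(s)-s+a_0+a_1e^{-sh}}{(3-r)\,b_i},$$
with $E_0$ from (17). It requires no cross terms in the index and no separate stability test. Uniqueness holds for every value of the transport delay.

For example, $\sigma=0.1$ and $r=0.1$ give $a_*\approx0.416$. With the same $a_0$, uniqueness for all delays persists up to $|a_1|\approx1.146$. At $a_1=2$, Theorem 4 gives at least $2^{0.22h}$ equilibria for all large $h$.

These are consequences for the identified model; no new experiment is reported. The index used in the experiment of [1] is asymmetric and has cross terms, so the theorems do not cover it. Asymmetric games, upper bounds on $N(h)$, and its growth when $a_0>0$ and $a_*-a_0<|a_1|\le a_*+a_0$ are not settled here.

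## Appendix: Necessity of the threshold

Assume $0\le r<1/3$ and $a_0+b>a_*$. It suffices to find a delay for which some equilibrium $(E,D)$ has $D\ne0$. Then $(E,\pm D)$ and $(E_0,0)$ are three equilibria.

If $a=a_0+a_1>a_*$, take $h=0$, $E=s+\gamma a$ and $D=\sqrt{(\gamma^2-1)a^2-q}$. This solves (16). It remains to treat
$$a_1=-b,\qquad a_0-b\le a_*<a_0+b.$$

*Small solutions of the first equation in (16).* For $K\in\mathcal K$, $\delta\ge0$ and $\nu\ge0$, put $E=\Delta_0+K$, $F=E+\gamma\Delta_0$ and
$$D(s)=\delta\left[\frac{F(s)-F(j\nu)}{s-j\nu}+\frac{F(s)-F(-j\nu)}{s+j\nu}\right].$$
The identity
$$\frac{e^{s\theta}-e^{j\nu\theta}}{s-j\nu}=-\int_\theta^0e^{s\xi}e^{j\nu(\theta-\xi)}d\xi$$
shows that $D\in\mathcal K$, and that $K\mapsto D$ is a bounded affine map depending continuously on $\nu$. For stable $E$, let $\mathcal T(K)\in\mathcal K$ be the solution, given by Lemma 1, of
$$2\operatorname{Re}\big(\bar E\,\mathcal T(K)\big)=q+|K|^2+|D|^2.$$
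The fixed points of $\mathcal T$ solve the first equation in (16).

For $h>0$, rescale time so that $\mathcal K$ is a fixed Hilbert space and $h$ enters only through the coefficients. By a Neumann series, the $L^2$ solutions of a stable equation depend analytically on its coefficients. So $\mathcal T$ and its derivative in $K$ are continuous in all the data.

At $\delta=0$ the only stabilizing fixed point is $L$. Differentiating there gives $\operatorname{Re}(\bar E_0\,d\mathcal T)=0$, so $d\mathcal T=0$ by Lemma 1. The implicit function theorem now applies on any compact set of parameters $(\nu,h)$ with $h>0$. For small $\delta$ it gives a fixed point that is continuous in $(\delta,\nu,h)$ and equals $L$ at $\delta=0$.

If $\delta>0$ and $F(j\nu)=0$, then $D=2\delta sF/(s^2+\nu^2)\not\equiv0$, and the second equation in (16) also holds. It remains to find such $\nu$ and $h$.

*The long-delay limit.* Let $F_0=E_0+\gamma\Delta_0$, and let $p_0$ be the value of $p$ in (19) at $\omega=0$. Dominated convergence in (17) gives
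$$E_0(s/h)\to p_0-\frac{a_0b}{p_0}e^{-s}\qquad(h\to\infty)$$
in $\mathbb C_+$, since the right side is outer and has the limiting modulus. By (18) and Vitali's theorem, the convergence is locally uniform in $\mathbb C$. Thus
$$F_0(s/h)\to c_0+c_1e^{-s},\qquad c_0\pm c_1=\sqrt{(a_0\mp b)^2+q}-\gamma(a_0\mp b).\tag{28}$$
By assumption, $c_0-c_1<0\le c_0+c_1$.

*The case $a_0-b<a_*$.* Here $c_1>|c_0|$. Consider $F_0(j\nu)$, with $h=\xi/\nu$, on the rectangle
$$\epsilon\le\nu\le b+a_*+1,\qquad\pi\le\xi\le3\pi.$$
For small $\epsilon$, (28) shows that it has no zero on the side $\nu=\epsilon$, and that its argument changes there by nearly $2\pi$ in absolute value.

On the other three sides, $\Delta_0=j\nu-a_0+be^{-j\xi}$ stays in the upper half-plane, has modulus greater than $a_*$, and returns to its initial value. Hence $\operatorname{Re}(F_0/\Delta_0)>0$ there, and the argument of $F_0$ changes by less than $\pi$.

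The winding number around the rectangle is therefore nonzero. The same holds for $F(j\nu)$ when $\delta>0$ is small, so $F(j\nu)$ vanishes somewhere in the rectangle.

*The case $a_0-b=a_*$.* Take $\nu=0$. Now $|\Delta_0(j\omega)|\ge a_*=|\Delta_0(0)|$, so (17) gives $E_0(s)\ge E_0(0)$ for $s>0$. Hence
$$F_0'(0)=E_0'(0)+\gamma(1-bh)>0\qquad\text{for }0<h<1/b.$$
By (28), $F_0'(0)<0$ for large $h$. For small $\delta>0$, the intermediate value theorem therefore gives a delay with $F'(0)=0$. At that delay $D(0)=2\delta F'(0)=0$. Stability gives $E(0)>0$, so $E(0)=\sqrt{a_*^2+q}=\gamma a_*$. Since $\Delta_0(0)=-a_*$, it follows that $F(0)=0$. This completes the proof of Theorem 3. ∎

## References

[1] C.-A. Rodríguez-Castro, M.-A. Jiménez-Lizárraga, J.-M. Ortega-Martínez and O.-J. Santos-Sánchez. Temperature control by a state-delay Nash strategy: theory and experiments. arXiv:2606.08344, 2026.

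[2] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*. SIAM, 2nd edition, 1999.

[3] D. W. Ross and I. Flügge-Lotz. An optimal control problem for systems with differential-difference equation dynamics. *SIAM J. Control*, 7, 1969.

[4] A. V. Kim and A. B. Lozhnikov. A linear-quadratic control problem for state-delay systems: exact solutions of the Riccati equations. *Automation and Remote Control*, 61, 2000.

[5] J. Engwerda. *LQ Dynamic Optimization and Differential Games*. Wiley, 2005.

[6] J. Engwerda. Properties of feedback Nash equilibria in scalar LQ differential games. *Automatica*, 69:364–374, 2016.

[7] B. Nortmann, M. Sassano and T. Mylvaganam. Feedback Nash equilibria for scalar N-player linear quadratic dynamic games. *Automatica*, 174:112133, 2025.

[8] C. Cavalagli, A. Bemporad and M. Zanon. Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games. arXiv:2606.13087, 2026.

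[9] G. P. Papavassilopoulos, J. V. Medanic and J. B. Cruz. On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games. *J. Optim. Theory Appl.*, 28, 1979.

[10] R. E. Kalman. When is a linear control system optimal? *J. Basic Engineering*, 86, 1964.

[11] Y. Huang, T. Zhang and Q. Zhu. The inverse problem of linear-quadratic differential games: when is a control strategies profile Nash? arXiv:2207.05303, 2022.

[12] F. M. Callier and J. Winkin. LQ-optimal control of infinite-dimensional systems by spectral factorization. *Automatica*, 28, 1992.

[13] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[15] R. F. Curtain and H. Zwart. *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

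[16] M. C. Delfour, C. McCalla and S. K. Mitter. Stability and the infinite-time quadratic cost problem for linear hereditary differential systems. *SIAM J. Control*, 13, 1975.

[17] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
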